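# One Definer Suffices: Forgetting in ALC, ALCI, ALCQ and ALCQI with a Single Auxiliary Concept Name

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform interpolant expresses all entailments of an ontology over a signature Σ and uses no other names. For ALC, uniform interpolants need not exist and can be of triple exponential size. Forgetting methods avoid both problems by keeping auxiliary concept names, called definers, whose number grows with the input. We show that one definer is always enough. In each of ALC, ALCI, ALCQ and ALCQI, every ontology has the same Σ-entailments as an ontology of the same logic that uses only Σ and one fresh concept name. This ontology can be computed in single exponential time, with numbers coded in unary.

For ALC inputs of length $n$, it has length $2^{O(n\log^* n)}$ and role depth $O(\log^* n)$, and we prove lower bounds of $2^{\Omega(n)}$ and $\Omega(\log^* n)$. Polynomial time suffices if the ALC input entails that some role in Σ is serial. For ALCI, the result is polynomial apart from one propositional concept. It follows that forgetting a single concept name from an ALC ontology can already cause the triple exponential blow-up. Unlike a general module, our ontology need not be entailed by the input. Under that requirement, no fixed number of extra names suffices.

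## 1 Introduction

Ontologies describe the terminology of a domain by axioms in a description logic (DL). An application often needs only a small part of this terminology, given as a *signature* Σ of concept and role names. One then looks for an ontology $\mathcal M$ that has the same entailments over Σ as the given ontology $\mathcal O$. Ideally, $\mathcal M$ is small and mentions little outside Σ. This paper is about the conflict between these two aims.

*Modules* are subsets of $\mathcal O$ [Cuenca Grau et al., 2008; Konev et al., 2009]. They are never larger than the input, but may contain many names outside Σ. *Uniform interpolants* (UIs) contain no such names. For ALC, however, they need not exist, deciding their existence is 2ExpTime-complete, and their size is triple exponential in the worst case [Lutz and Wolter, 2011]. Jung et al. [2025] give a recent survey.

Practical methods therefore work between the two extremes. They introduce auxiliary concept names, called *definers*, and either keep those that cannot be eliminated or replace them by fixpoint operators [Koopmann and Schmidt, 2013; Koopmann, 2020; Sakr and Schmidt, 2022]. Our starting point is the method of Yang et al. [2023]. It removes all unwanted concept and role names at single exponential cost and leaves linearly many definers. Substituting the original subconcepts for these definers gives a *general module*.

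This leaves open how many definers are really needed, and at which point on the way to zero the two further exponentials arise. To our knowledge, no bound independent of the input was known, even without a limit on size. We show that both the non-existence and the two further exponentials are caused by the very last definer (Table 1).

| Logic | Definers | Always exists | Worst-case length |
|---|---|---|---|
| ALC | 0 | no | triple exponential [Lutz and Wolter, 2011] |
| ALC | $O(n)$ | yes | single exponential [Yang et al., 2023] |
| ALC with a serial Σ-role | 1 | yes | polynomial (Theorem 1) |
| ALC | 1 | yes | between $2^{\Omega(n)}$ and $2^{O(n\log^* n)}$ (Theorems 2, 3) |
| ALCI | 1 | yes | polynomial plus a propositional part, at most $2^{O(n)}$ (Theorem 4) |
| ALCQ, ALCQI | 1 | yes | at most $2^{O(n^3)}$ (Theorem 5) |

*Table 1: Representing the Σ-entailments of an ontology of length $n$. Numbers are coded in unary.*

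We first normalize the ontology (Section 3) and forget role names (Section 4). We then store the values of all definers at an element in the pattern that a single name $X$ forms around it. In ALC and ALCI, we make room for this pattern by duplicating elements (Sections 5 and 6.1). Number restrictions detect duplicates, so for them we store values only at some elements and recompute the others. For ALCQI, the same name must also tell parents from children (Section 6.2).

Several ingredients have precedents. Thomas [1982] used a block encoding to show that one existential set quantifier suffices on words. Matz [1998] proved the same for pictures, while on general finite structures the number of quantifiers gives a strict hierarchy [Otto, 1995]. Section 6.2 adapts Thomas' idea, together with the idea of marking distance layers by a periodic one-bit pattern [Cohen et al., 2008]. Modal formulas are also known to reduce to formulas with one variable [Halpern, 1995; Chagrov and Rybakov, 2003]. Those reductions only have to preserve satisfiability and attach new structure to a model. We have to preserve everything that can be observed in Σ.

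Our contributions are: 1) a proof that one definer suffices in four standard DLs, at single exponential cost, 2) nearly matching lower bounds for ALC, 3) polynomial constructions for ALC with a serial Σ-role and, up to a propositional part, for ALCI, and 4) a proof that the main hardness results on uniform interpolation in ALC already hold for forgetting one concept name. All proofs are given in the appendix.

## 2 Preliminaries

A *role* is a role name $r$ or its inverse $r^-$, where $(r^-)^-=r$. ALCQI *concepts* are given by

$$C ::= \top \mid A \mid \neg C \mid C\sqcap C \mid C\sqcup C \mid {\geq}k\,R.C,$$

where $A$ is a concept name, $R$ a role and $k\geq1$. We call ${\geq}k\,R.C$ a *restriction*. We write $\exists R.C$ for ${\geq}1\,R.C$, and use $\bot$, $\forall R.C$ and ${\leq}k\,R.C$ as the usual abbreviations. ALCQ has no inverse roles, ALCI allows only $k=1$, and ALC has both limitations. Throughout, $\mathcal L$ is one of these four logics.

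An *ontology* is a finite set of axioms $C\sqsubseteq D$, and $C\equiv D$ stands for two axioms. The semantics is standard [Baader et al., 2017]. If $(d,e)\in R^{\mathcal I}$, then $e$ is an *$R$-neighbour* of $d$. The *length* $\lVert\mathcal O\rVert$ counts 1 for each occurrence of $\top$ or a concept name, and $k$ for each occurrence of ${\geq}k\,R$. The *role depth* is the nesting depth of restrictions. By $\log^*$ we denote the iterated logarithm.

Two $\mathcal L$ ontologies are *Σ-inseparable*, written $\mathcal O\equiv_\Sigma\mathcal M$, if they entail the same $\mathcal L$ axioms over Σ. Equivalently, the same $\mathcal L$ concepts over Σ are satisfiable with respect to both. We assume $\Sigma\subseteq\mathit{sig}(\mathcal O)$, which can be ensured by adding tautologies. A *Σ-role* is a role of $\mathcal L$ whose name is in Σ.

**Definition 1 ($k$-definer interpolant).** An $\mathcal L$ ontology $\mathcal M$ is a *$k$-definer interpolant* for an $\mathcal L$ ontology $\mathcal O$ and a signature Σ if (i) $\mathcal M\equiv_\Sigma\mathcal O$ and (ii) $\mathit{sig}(\mathcal M)\setminus\Sigma$ consists of at most $k$ concept names.

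The 0-definer interpolants are exactly the UIs. We use two standard facts [Baader et al., 2017; Tobies, 2001].

*Morphisms.* A map $f$ from $\mathcal J$ to $\mathcal I$ is a *Σ-morphism* if, for every element $u$,

- $u$ and $f(u)$ satisfy the same concept names from Σ, and
- $f$ maps the $R$-neighbours of $u$ onto those of $f(u)$, for every Σ-role $R$.

In ALC and ALCI, $u$ and $f(u)$ then satisfy the same Σ-concepts.

*Tree models.* A *tree* is an interpretation whose underlying undirected graph is a finitely branching tree, and in which adjacent elements are linked by one role name in one direction. For logics without inverses, all edges must point away from a root. A concept that is satisfiable with respect to $\mathcal O$ is satisfied at the root of a tree model of $\mathcal O$ that uses only the role names of $\mathcal O$ and the concept.

## 3 Ontology Normalization

A concept is *propositional* if it contains no restriction. An ontology is in *normal form* if it consists of one axiom $\top\sqsubseteq\beta$ and of *definitions*

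$$D\equiv{\geq}k\,R.\gamma,$$

where $D$ is a concept name and $\beta$ and $\gamma$ are propositional. To normalize an ontology, we replace its restrictions by fresh definers, from the inside out. This increases the length linearly and does not change the models, apart from the new names.

Our constructions assume that $\mathcal O$ is in normal form and has length $n$. A *type* is a set $t$ of concept names of $\mathcal O$. We also read $t$ as the conjunction of these names and the negations of the remaining ones, and we write $t|_\Sigma$ for the part over Σ. Let $T$ be the set of types that are satisfiable with respect to $\mathcal O$. It has at most $2^n$ members and can be computed in exponential time [Tobies, 2001].

## 4 Role Forgetting

### 4.1 Role Forgetting by Types

The first method plays the part of role isolation and role forgetting in [Yang et al., 2023]. Let $\mathit{typ}_\Sigma(\mathcal O)$ consist of the definitions of $\mathcal O$ that use a Σ-role, together with $\top\sqsubseteq\bigsqcup_{t\in T}t$.

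**Lemma 1.** $\mathit{typ}_\Sigma(\mathcal O)\equiv_\Sigma\mathcal O$.

If Σ has no role names, then $\top\sqsubseteq\bigsqcup_{t\in T}t|_\Sigma$ is a UI. From now on, we assume that Σ contains a role name.

For a set $\mathcal R$ of Σ-roles, we write

$$\Diamond C=\bigsqcup_{R\in\mathcal R}\exists R.C .$$

Unless stated otherwise, $\mathcal R$ contains all Σ-roles.

### 4.2 Role Forgetting by Simulation

The list of types is exponential. We can avoid it if the Σ-roles provide infinite paths, because a model of $\mathcal O$ can then be simulated along these paths. We consider two cases.

- **(S)** $\mathcal L$ is ALC, and some $r\in\Sigma$ is *serial*, that is, $\mathcal O\models\top\sqsubseteq\exists r.\top$. Here we take $\mathcal R=\{r\}$.
- **(I)** $\mathcal L$ is ALCI. Here one can walk back and forth along any edge.

We use a fresh copy $\hat B$ of each concept name $B$, and write $\hat\gamma$ for the copy of a propositional concept $\gamma$. We also use fresh concept names $Z_0,Z_1,Z_2,E_0$, and $E_R$ for every role name of $\mathcal O$ and its inverse. Let

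$$\mathit{Next}(C)=\bigsqcup_{i\in\mathbb Z_3}\big(Z_i\sqcap\Diamond(Z_{i+1}\sqcap C)\big).$$

**Definition 2.** The ontology $\mathit{sim}_\Sigma(\mathcal O)$ consists of:

1. the definitions of $\mathcal O$ that use a Σ-role;
2. $\top\sqsubseteq\hat\beta\sqcap\mathit{Next}(E_0)$;
3. $\hat D\equiv\mathit{Next}(E_R\sqcap\hat\gamma)$ and $\hat\gamma\sqcap\mathit{Next}(E_{R^-}\sqcap\neg\hat D)\sqsubseteq\bot$, for every definition $D\equiv\exists R.\gamma$ of $\mathcal O$;
4. $\mathit{Next}(E_0\sqcap\hat B)\sqsubseteq B$ and $\mathit{Next}(E_0\sqcap\neg\hat B)\sqsubseteq\neg B$, for every concept name $B$ of $\mathcal O$.

The copies describe a model of $\mathcal O$, with inverses treated in the manner of De Giacomo [1996]. Item 4 checks that the type of each element occurs in that model.

**Lemma 2.** In cases (S) and (I), a Σ-concept $C$ is satisfiable with respect to $\mathit{sim}_\Sigma(\mathcal O)$ iff $C\sqcap\Diamond\top$ is satisfiable with respect to $\mathcal O$.

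## 5 Computing One-Definer Interpolants for ALC

### 5.1 Compressing Definers

We want to express concept names $B_1,\dots,B_N$, where $N\geq2$, by one fresh name $X$. ALC cannot tell whether a successor has been duplicated. An element that has a successor can therefore display any non-empty *set* of values on the copies of that successor. Two values give three sets, three give seven, and so on.

Formally, let $\Gamma_0=\{0,1\}$, and let $\Gamma_{j+1}$ consist of the non-empty subsets of $\Gamma_j$. Put $K_0=\neg X$ and $K_1=X$. For $a\in\Gamma_{j+1}$, put

$$K_a=\mathop{\sqcap}_{b\in a}\Diamond K_b\ \sqcap\mathop{\sqcap}_{b\in\Gamma_j\setminus a}\neg\Diamond K_b .$$

Let $h$ be least with $|\Gamma_{h-1}|>N$, so that $h=O(\log^*N)$. Fix distinct $c_0,\dots,c_N\in\Gamma_{h-1}$ and define

$$\mathit{Tall}=\Diamond K_{c_0},\qquad B_i^*=\Diamond K_{c_i}.$$

**Lemma 3.** These concepts have role depth $h$ and length at most $(2|\mathcal R|)^hN^2$. For every interpretation $\mathcal I$, there are an interpretation $\mathcal J$ and a surjective ALC morphism $f$ from $\mathcal J$ to $\mathcal I$, for all names other than $X$, such that:

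1. $u$ satisfies $\mathit{Tall}$ iff a path of $h$ edges along $\mathcal R$ starts at $f(u)$;
2. if $u$ satisfies $\mathit{Tall}$, then it satisfies $B_i^*$ iff it satisfies $B_i$.

With a serial role, every element is tall. We can then simply substitute $B_i^*$ for the names $B_i\notin\Sigma$ in $\mathit{sim}_\Sigma(\mathcal O)$.

**Theorem 1.** Given an ALC ontology $\mathcal O$, a signature Σ and a role name $r\in\Sigma$ with $\mathcal O\models\top\sqsubseteq\exists r.\top$, a 1-definer interpolant can be computed in polynomial time.

**Example 1.** Let $\mathcal E_k$ consist of $\top\sqsubseteq\exists r.\top$ and, for $1\le i\le k$,

$$A_i\sqsubseteq B_i,\qquad B_i\sqsubseteq P_i\sqcap\exists r.B_i .$$

Let Σ contain all names except the $B_i$. Each $A_i$ starts an infinite path of instances of $P_i$, and there is no UI. For $k=2$, we apply Lemma 3 directly with $c_1=\{1\}$ and $c_2=\{0\}$. As $r$ is serial, the substitution simplifies to

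$$B_1\mapsto\exists r.\forall r.X,\qquad B_2\mapsto\exists r.\forall r.\neg X.$$

It turns $\mathcal E_2$ into a 1-definer interpolant.

### 5.2 Constructing the Interpolant

In general, some elements are not tall and cannot display their type. We describe them explicitly, by unfolding the definitions until we reach elements that can. The same scheme is used in Section 6.2, so we state it abstractly.

**Definition 3 (Unfolding).** Let $Q$ be a finite set of *states* and $H\geq1$. For each $q\in Q$, let $\mathit{Code}_q$ be a concept, and let $\mathit{Step}_q(F)$ be a concept that depends monotonically on a family of concepts $F=(F_p)_{p\in Q}$. Put

$$F_q^0=\mathit{Code}_q,\qquad F_q^{j+1}=\mathit{Code}_q\sqcup\mathit{Step}_q(F^j).$$

The *unfolding* consists of $\top\sqsubseteq\bigsqcup_qF_q^H$ and the axioms $\mathit{Code}_q\sqsubseteq\mathit{Step}_q(F^H)$ for $q\in Q$.

**Lemma 4.**

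1. The unfolding entails $F_q^H\sqsubseteq\mathit{Step}_q(F^H)$ for all $q$.
2. Let $\mathcal I$ be an interpretation equipped with a child relation and with a state $\lambda(u)$ for each element $u$. Assume the following.
   - (a) For every $F$, an element $u$ satisfies $\mathit{Step}_{\lambda(u)}(F)$ whenever each child $v$ of $u$ satisfies $F_{\lambda(v)}$.
   - (b) $\mathit{Code}_q$ holds only at elements with state $q$.
   - (c) Every path of $H+1$ elements along the child relation contains an instance of some $\mathit{Code}_q$.

   Then each $u$ satisfies $F^H_{\lambda(u)}$, and $\mathcal I$ is a model of the unfolding.

For ALC, we take $Q=T$ and $H=h$, and we apply Lemma 3 to all concept names of $\mathcal O$. Let $\mathit{Code}_t=\mathit{Tall}\sqcap t^*$, where $t^*$ results from replacing each $B$ in $t$ by $B^*$.

Write $t\to_r t'$ if $t'\models\gamma$ implies $D\in t$ for every definition $D\equiv\exists r.\gamma$. The concept $\mathit{Step}_t(F)$ is the transition of the usual type automaton (cf. [Lutz and Wolter, 2011]). It is the conjunction of

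- $t|_\Sigma$,
- $\forall r.\bigsqcup\{F_{t'}\mid t\to_rt'\}$ for each $r\in\Sigma$, and
- $\exists r.\bigsqcup\{F_{t'}\mid t\to_rt',\ t'\models\gamma\}$ for each definition $D\equiv\exists r.\gamma$ with $D\in t$ and $r\in\Sigma$.

**Theorem 2.** For every ALC ontology of length $n$ and every signature, this unfolding is a 1-definer interpolant. It can be computed in exponential time, and it has length $2^{O(n\log^*n)}$, role depth $O(\log^*n)$ and $2^{O(n)}$ distinct subconcepts.

### 5.3 Lower Bounds

One exponential is unavoidable for every fixed number of definers, even if no role is forgotten.

**Theorem 3.**

1. There are ALC ontologies $\mathcal O_n$ of length $O(n)$, and signatures containing all their role names, for which every $k$-definer interpolant in ALC or ALCQ has at least $2^{n/2^k}-1$ distinct subconcepts.
2. In the worst case, 1-definer interpolants of ALC ontologies of length $n$ need role depth $\Omega(\log^*n)$.

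Thus Theorem 2 is asymptotically optimal in role depth, and the worst-case number of distinct subconcepts is $2^{\Theta(n)}$. For the length, a factor $\log^*n$ in the exponent remains open.

## 6 Inverse Roles and Number Restrictions

### 6.1 Inverse Roles

With inverse roles, the copies that carry the information of an element can also see that element, so Lemma 3 does not apply. On the other hand, a single edge now offers unlimited room. We give the copies *positions* on a long path along which $X$ alternates. Information is stored in additional edges between positions of equal parity.

**Lemma 5.** Given $B_1,\dots,B_N$ and Σ, one can compute in polynomial time ALCI concepts $B_1^*,\dots,B_N^*$ over $X$ and the Σ-roles with the following property. For every interpretation $\mathcal I$ that satisfies $\top\sqsubseteq\Diamond\top$, there is an interpretation $\mathcal J$ that satisfies all $B_i\equiv B_i^*$ and has a surjective ALCI morphism to $\mathcal I$ for the signature $\Sigma\cup\{B_1,\dots,B_N\}$.

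Only elements without Σ-neighbours remain. Call a propositional Σ-concept $\pi$ an *isolation concept* if it holds for exactly those valuations of the concept names in Σ that occur at instances of $\neg\Diamond\top$ in models of $\mathcal O$.

**Theorem 4.** Given an ALCI ontology of length $n$, a signature and an isolation concept $\pi$, one can compute in polynomial time a 1-definer interpolant of length $|\pi|+n^{O(1)}$. In particular, one of length $2^{O(n)}$ can be computed in exponential time. Conversely, every 1-definer interpolant $\mathcal M$ yields an isolation concept of length $O(\lVert\mathcal M\rVert+1)$.

So for each ALCI input, the only superpolynomial cost is that of writing down one Boolean function. For instance, the ontologies from Theorem 3(1) have $\pi=\top$. Their 1-definer interpolants become polynomial once inverse roles are allowed.

### 6.2 Number Restrictions

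With number restrictions, we may no longer duplicate elements. Instead, we cut a tree model into layers of height $O(n)$. The state of each element at the top of a layer is written along all paths that descend from it, and the unfolding recovers the states in between. Hall's theorem keeps each step of the unfolding single exponential.

In ALCQI, it is not even visible which neighbours are children. We encode this by the pattern $\{0,1,3\}$ modulo 11, which has no symmetry. Residue 7 stays free for data.

**Definition 4.** A rooted tree is *well marked* if one of the following holds.

- It has no simple path with seven elements, and $X$ holds exactly at the root.
- The root is the middle of a simple path with seven elements, and $X$ holds at depth 2 and at all depths congruent to 0, 1 or 3 modulo 11. All other instances of $X$ have depth congruent to 7.

**Lemma 6.** There are ALCQI concepts $\mathit{Lev}_i$, $i\in\mathbb Z_{11}$, over $X$ and the Σ-roles, computable in polynomial time, with the following property. In every well marked tree that uses only Σ-roles, $\mathit{Lev}_i$ holds exactly at the depths congruent to $i$.

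**Theorem 5.** Let $\mathcal L$ be ALCQ or ALCQI, with numbers coded in unary. For every $\mathcal L$ ontology of length $n$ and every signature, a 1-definer interpolant of length $2^{O(n^3)}$ can be computed in exponential time.

## 7 Uniform Interpolants and General Modules

**Uniform interpolants.** Forgetting tools often eliminate one name at a time. One might hope that the triple exponential bound builds up over many steps that are individually cheaper. Theorem 1 shows that a single step can have the full cost. Recall that $\mathcal O_2\supseteq\mathcal O_1$ is a *conservative extension* of $\mathcal O_1$ if the two are $\mathit{sig}(\mathcal O_1)$-inseparable.

**Theorem 6.** The following hold for ALC.

1. There are ontologies of length polynomial in $n$ for which forgetting a single concept name yields a UI, but only of length at least triple exponential in $n$.
2. Deciding the existence of a UI is 2ExpTime-complete even if only one concept name is forgotten.
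3. Deciding conservative extensions is 2ExpTime-complete even if the only new symbol is one concept name.

**General modules.** A general module is a Σ-inseparable ontology that is also entailed by $\mathcal O$ [Yang et al., 2023]. Definition 1 omits this condition, and it has to.

**Proposition 1.** Every ALC general module for the ontology $\mathcal E_k$ and the signature of Example 1 contains all of $B_1,\dots,B_k$.

Our results also do not extend to forgetting roles in ALCH, the extension of ALC by role inclusions. The reason is the familiar one that a hidden subrole expresses role intersection (cf. [Konev et al., 2009]).

**Proposition 2.** There are an ALCH ontology and a signature that have no $k$-definer interpolant in ALCH, for any $k$.

## 8 Conclusion

In ALC, ALCI, ALCQ and ALCQI, one auxiliary concept name makes forgetting always possible, at single exponential cost. For ALC, non-existence and the triple exponential blow-up arise only when this last name is removed.

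Our constructions aim at worst-case bounds. We have not implemented them, and the remaining definer has no natural reading as a domain concept. It remains open whether the factor $\log^*n$ in the length can be removed, and whether one definer suffices for EL or in the presence of transitive roles.

## A Proofs

### A.1 Proof of Lemma 1

Clearly $\mathcal O\models\mathit{typ}_\Sigma(\mathcal O)$. Conversely, let $\mathcal I$ be a model of $\mathit{typ}_\Sigma(\mathcal O)$. We may assume that the roles outside Σ are empty in $\mathcal I$.

For each element $d$, take a separate tree model of $\mathcal O$ whose root has the type of $d$. Delete the subtrees attached to its root by Σ-roles, and identify the root with $d$.

All types in the result belong to $T$, so $\top\sqsubseteq\beta$ holds. At $d$, the definitions with Σ-roles hold as in $\mathcal I$, and the others hold as in the attached tree. Every new element keeps its neighbours and their types. Hence the result is a model of $\mathcal O$. No Σ-role links an old element to a new one, so the old elements satisfy the same Σ-concepts as before. ∎

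### A.2 Proof of Lemma 2

(⇒) Let $\mathcal I\models\mathit{sim}_\Sigma(\mathcal O)$. Write $u\to v$ if $v$ is an $R$-neighbour of $u$ for some $R\in\mathcal R$, and $u\in Z_i^{\mathcal I}$ and $v\in Z_{i+1}^{\mathcal I}$ for some $i$. Then $\mathit{Next}$ is the existential restriction along $\to$.

Define $\mathcal G$ on the same domain by $B^{\mathcal G}=\hat B^{\mathcal I}$ and

$$s^{\mathcal G}=\{(u,v)\mid u\to v,\ v\in E_s^{\mathcal I}\}\cup\{(v,u)\mid u\to v,\ v\in E_{s^-}^{\mathcal I}\}.$$

Consider a definition $D\equiv\exists R.\gamma$. The first axiom in Item 3 gives $\mathcal G\models D\sqsubseteq\exists R.\gamma$. Conversely, let $v$ be an $R$-neighbour of $u$ in $\mathcal G$ that satisfies $\gamma$. Either $u\to v$ and $v\in E_R^{\mathcal I}$, or $v\to u$ and $u\in E_{R^-}^{\mathcal I}$. The two axioms in Item 3 give $u\in D^{\mathcal G}$ in the respective cases. With Item 2, we get $\mathcal G\models\mathcal O$.

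By Items 2 and 4, every type that occurs in $\mathcal I$ occurs in $\mathcal G$. Hence $\mathcal I\models\mathit{typ}_\Sigma(\mathcal O)$. Every element satisfies $\Diamond\top$, so Lemma 1 applies to $C\sqcap\Diamond\top$.

(⇐) Let $\mathcal I\models\mathcal O$. The elements of $\mathcal J$ are the tuples $(d,g,\mu,i)$, where $d$ satisfies $\Diamond\top$, $g$ is any element of $\mathcal I$, $\mu$ is 0 or a possibly inverse role over $\mathit{sig}(\mathcal O)$, and $i\in\mathbb Z_3$. Such a tuple satisfies $B$ iff $d$ does, and $\hat B$ iff $g$ satisfies $B$. Of the remaining names, it satisfies $E_\mu$ and $Z_i$.

For $u=(d,g,\mu,i)$ and $v=(d',g',\mu',i')$, write $u\prec v$ if $i'=i+1$ and either

- $\mu'=0$ and $g'=d$, or
- $\mu'$ is a role and $g'$ is a $\mu'$-neighbour of $g$.

For $s\in\Sigma$, put $(u,v)\in s^{\mathcal J}$ iff $(d,d')\in s^{\mathcal I}$ and one of $u\prec v$ and $v\prec u$ holds.

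In both cases (S) and (I), each neighbour $d'$ of $d$ along a Σ-role satisfies $\Diamond\top$, and it lifts to $(d',d,0,i+1)$. So the first projection is a morphism for Σ and the concept names of $\mathcal O$, and Item 1 holds.

Moreover, $u\to v$ iff $u\prec v$ and $d'$ is a neighbour of $d$ along $\mathcal R$. Since $d$ has such a neighbour, the $\to$-successors of $u$ carry exactly the pairs $(g',\mu')$ that $\prec$ permits. Items 2–4 now follow from $\mathcal I\models\mathcal O$. Every instance of $C\sqcap\Diamond\top$ in $\mathcal I$ lifts to an instance of $C$ in $\mathcal J$. ∎

### A.3 Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* The role depth is immediate. Passing from $\Gamma_j$ to $\Gamma_{j+1}$ multiplies the length of the concepts $K_a$ by at most $2|\mathcal R||\Gamma_j|$. The sizes $2,3,7,127,\dots$ satisfy $\prod_{i<j}|\Gamma_i|\leq|\Gamma_j|$, and $|\Gamma_{h-2}|\leq N$. This gives the bound on the length.

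The domain of $\mathcal J$ is $\Delta^{\mathcal I}\times\Gamma_0\times\dots\times\Gamma_{h-1}$, and $f$ is the first projection. An element $u=(d,a_0,\dots,a_{h-1})$ satisfies $X$ iff $a_0=1$, and it inherits all other concept names from $d$. We associate with $u$ the further set

$$a_h=\{c_0\}\cup\{c_i\mid d\in B_i^{\mathcal I}\}.$$

There is an $r$-edge from $u$ to $(d',a'_0,\dots,a'_{h-1})$ iff $(d,d')\in r^{\mathcal I}$ and $a'_j\in a_{j+1}$ for all $j<h$. All sets $a_{j+1}$ are non-empty, so $f$ is a morphism.

Say that $d$ has height at least $j$ if a path of $j$ edges along $\mathcal R$ starts at $d$. We show by induction that, for $j<h$ and $b\in\Gamma_j$:

- (i) $u$ satisfies $K_b$ iff $d$ has height at least $j$ and $a_j=b$;
- (ii) $u$ satisfies $\Diamond K_b$ iff $d$ has height at least $j+1$ and $b\in a_{j+1}$.

For $j=0$, (i) holds by definition. For each $j$, (i) implies (ii): over each successor of $d$, the coordinate $a'_j$ of the successors of $u$ ranges over exactly $a_{j+1}$. Finally, (ii) for $j$ implies (i) for $j+1$, because the members of $\Gamma_{j+1}$ are non-empty. The lemma is (ii) for $j=h-1$. ∎

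*Proof of Theorem 1.* Take $\mathcal R=\{r\}$. Let $B_1,\dots,B_N$ be the names of $\mathit{sim}_\Sigma(\mathcal O)$ outside Σ, and let $\mathcal M$ result from replacing each $B_i$ by $B_i^*$. This takes polynomial time.

A model of $\mathcal M$ becomes a model of $\mathit{sim}_\Sigma(\mathcal O)$ if we interpret $B_i$ as $B_i^*$. Conversely, $r$ is serial in every model $\mathcal I$ of $\mathit{sim}_\Sigma(\mathcal O)$. The interpretation $\mathcal J$ from Lemma 3 therefore satisfies $\mathit{sim}_\Sigma(\mathcal O)$ and all $B_i\equiv B_i^*$, and hence $\mathcal M$. Thus $\mathcal M\equiv_\Sigma\mathit{sim}_\Sigma(\mathcal O)$. By Lemma 2 and seriality, $\mathcal M\equiv_\Sigma\mathcal O$. ∎

### A.4 Proofs of Lemma 4 and Theorem 2

*Proof of Lemma 4.* By monotonicity and induction, $F_q^j\sqsubseteq F_q^{j+1}$ is valid. An instance of $F_q^H$ satisfies $\mathit{Code}_q$ or $\mathit{Step}_q(F^{H-1})$. In a model of the unfolding, both imply $\mathit{Step}_q(F^H)$. This proves Part 1.

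For Part 2, call a path along the child relation *uncoded* if none of its elements satisfies any $\mathit{Code}_q$. We show that $u$ satisfies $F^j_{\lambda(u)}$ if all uncoded paths from $u$ have at most $j$ elements. If $u$ satisfies some $\mathit{Code}_q$, this follows from (b). Otherwise $j\geq1$, the induction hypothesis applies to all children with $j-1$, and we use (a).

By (c), every $u$ therefore satisfies $F^H_{\lambda(u)}$. By (a), it also satisfies $\mathit{Step}_{\lambda(u)}(F^H)$. Together with (b), this gives all axioms of the unfolding. ∎

For Theorem 2, we need one more lemma, in which $\mathit{Step}_t$ is evaluated on sets.

**Lemma 7.** Let $\mathcal L$ be ALC. Suppose that sets $G_t$, $t\in T$, cover the domain of $\mathcal I$ and satisfy $G_t\subseteq\mathit{Step}_t(G)^{\mathcal I}$. Then some model of $\mathit{typ}_\Sigma(\mathcal O)$ has a surjective Σ-morphism to $\mathcal I$.

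*Proof.* Take the pairs $(d,t)$ with $d\in G_t$, and give $(d,t)$ the type $t$. For $r\in\Sigma$, draw an $r$-edge from $(d,t)$ to $(d',t')$ iff $(d,d')\in r^{\mathcal I}$ and $t\to_rt'$.

The first two kinds of conjuncts of $\mathit{Step}_t$ make the first projection a Σ-morphism. For a definition $D\equiv\exists r.\gamma$ with $r\in\Sigma$, the third kind gives $D\sqsubseteq\exists r.\gamma$. The definition of $\to_r$ gives the converse. ∎

*Proof of Theorem 2.* Let $\mathcal M$ be the unfolding. In a model of $\mathcal M$, the extensions of the $F_t^H$ satisfy the assumptions of Lemma 7, by Lemma 4(1). So every Σ-concept satisfiable with respect to $\mathcal M$ is satisfiable with respect to $\mathit{typ}_\Sigma(\mathcal O)$, and hence with respect to $\mathcal O$.

Conversely, let $\mathcal I\models\mathcal O$ and take $\mathcal J$ from Lemma 3. Then $\mathcal J\models\mathcal O$. Let $\lambda(u)$ be the type of $u$, and let the children of $u$ be its successors along Σ-roles. We check the conditions of Lemma 4(2). Condition (a) holds because $\mathcal J\models\mathcal O$, and (b) holds by Lemma 3(2). Condition (c) holds because the first element of a path with $h+1$ elements is tall. Hence $\mathcal J\models\mathcal M$, and $\mathcal J$ realizes the same Σ-concepts as $\mathcal I$.

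Each $\mathit{Code}_t$ has length $2^{O(n)}$. Each of the $h+1$ applications of $\mathit{Step}$ multiplies the length by $2^{O(n)}$, adds $2^{O(n)}$ distinct subconcepts, and adds one to the role depth. The bounds follow from $h=O(\log^*n)$. ∎

### A.5 Proof of Theorem 3

*Part 1.* We count restrictions, as in lower bounds for modal interpolants without auxiliary names (cf. [ten Cate et al., 2025]). Let $\Sigma=\{r,A_1,\dots,A_n\}$. The ontology $\mathcal O_n$ consists of $A_i\sqsubseteq\forall r.B_i$ and $\neg A_i\sqsubseteq\forall r.\neg B_i$ for all $i$, and of

$$\top\sqsubseteq\forall r.\bigsqcup_i\big((A_i\sqcap\neg B_i)\sqcup(\neg A_i\sqcap B_i)\big).$$

A *label* is a valuation of the $A_i$, read as a concept. For every label $y$, the concept $y\sqcap\exists r.y$ is unsatisfiable with respect to $\mathcal O_n$.

Let $\mathcal M$ be a $k$-definer interpolant with $\rho$ distinct restrictions. Put $b=1$ for ALC and $b=2^k\lVert\mathcal M\rVert$ for ALCQ. The concept

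$$y\sqcap\mathop{\sqcap}_{z\neq y}{\geq}b\,r.(z\sqcap\forall r.\bot)$$

is satisfiable with respect to $\mathcal O_n$. So it holds at the root of a tree model $\mathcal I_y$ of $\mathcal M$.

For $x\in\{0,1\}^k$, let $(y,x)$ be a leaf with label $y$ and definer values $x$. Call it *legal* if it is a model of $\mathcal M$ on its own. Attaching a legal leaf $(y,x)$ to the root of $\mathcal I_y$ makes $y\sqcap\exists r.y$ true. This violates $\mathcal M$, and the violation can only be at the root. Hence some restriction ${\geq}j\,r.E$ of $\mathcal M$ changes from false to true there, and the leaf satisfies $E$. Let $g_y(x)$ be such a restriction. For illegal leaves, $g_y(x)$ is undefined.

Suppose that $g_y=g_z$ with $y\neq z$. By the choice of $b$, there is an $x$ such that the root of $\mathcal I_y$ has at least $j$ leaves $(z,x)$ as children, for every number $j$ in $\mathcal M$. These leaves are legal. So $g_z(x)$ is defined and true at the root of $\mathcal I_y$, whereas $g_y(x)$ is false there. This is a contradiction.

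The $2^n$ partial functions $g_y$ are therefore distinct, and $(\rho+1)^{2^k}\geq2^n$.

*Part 2.* The ontologies $\{\top\sqsubseteq(\forall r.)^j\bot\}$, $1\leq j\leq n$, have length $O(n)$ and pairwise different $\{r\}$-entailments. Up to equivalence, there are at most $2^{\tau_d}$ ALC ontologies over $\{r,X\}$ of role depth at most $d$, where $\tau_0=2$ and $\tau_{d+1}=2^{\tau_d+1}$. From $2^{\tau_d}\geq n$ we get $d=\Omega(\log^*n)$. ∎

### A.6 Proofs of Lemma 5 and Theorem 4

*Proof of Lemma 5.* Neighbours are taken along Σ-roles, including inverses. Let $p=8N+2$.

The elements of $\mathcal J$ are the triples $(d,e,j)$, where $e$ is a neighbour of $d$ in $\mathcal I$ and the *position* $j$ is in $\{0,\dots,p\}$. Such a triple satisfies $X$ iff $j$ is zero or odd, and it inherits the other concept names from $d$. It has $2N$ *bits*: for $i\leq N$, bit $i$ is set iff $d\in B_i^{\mathcal I}$, and bit $N+i$ is set iff $e\in B_i^{\mathcal I}$.

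Let $\oplus$ be addition modulo $p$ with values in $\{1,\dots,p\}$. For $u=(d,e,j)$ and $v=(d',e',j')$, write $u\prec v$ if one of the following holds:

- (i) $j\geq1$ and $j'=j+1$;
- (ii) $j=0$, $j'=1$ and $e'=d$;
- (iii) $j\geq1$ and $j'=j\oplus2i$ for some bit $i$ that is set in $u$.

For $r\in\Sigma$, put $(u,v)\in r^{\mathcal J}$ iff $(d,d')\in r^{\mathcal I}$ and one of $u\prec v$ and $v\prec u$ holds. An $R$-neighbour $d'$ of $d$ lifts to $(d',d,j')$ for each $j'\in\{1,\dots,p\}$ with $|j-j'|=1$. So the first projection is a surjective morphism.

*Defining positions.* Elements at position 0 have neighbours only at position 1. Elements at odd positions have a neighbour outside $X$. Hence

$$\mathit{Pos}_0=X\sqcap\neg\Diamond\neg X$$

defines position 0. The concept $W_1=\Diamond\mathit{Pos}_0$ defines position 1, since $(d,e,1)$ has the neighbour $(e,d,0)$.

Let $Y_j$ be $X$ for odd $j$ and $\neg X$ for even $j$. For each Σ-role $R$, put

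$$W_1^R=W_1,\qquad W_{j+1}^R=Y_{j+1}\sqcap\exists R.W_j^{R^-}.$$

Among the elements with an $R$-neighbour, $W_j^R$ holds exactly at the positions in $\{1,\dots,j\}$ that have the parity of $j$. This follows by induction on $j$ from three observations:

- each $R$-neighbour has an $R^-$-neighbour;
- only edges of kind (i) change the value of $X$;
- all edges of kind (i) are present over every edge of $\mathcal I$.

Put $W_j=\bigsqcup_RW_j^R$ for $j\geq2$, and $W_0=W_{-1}=\bot$. Then $\mathit{Pos}_j=W_j\sqcap\neg W_{j-2}$ defines position $j$, for $1\le j\le p$.

*Defining bits.* Let

$$\mathit{Bit}_i=\bigsqcup_{1\le j\le p}\big(\mathit{Pos}_j\sqcap\Diamond\mathit{Pos}_{j\oplus2i}\big).$$

Let $u$ have position $j\geq1$. If its bit $i$ is set, then (iii) provides a neighbour at position $j\oplus2i$.

Conversely, let $v$ be such a neighbour. Since $p$ is even, the two positions have equal parity, so the edge is of kind (iii). If $v\prec u$, then $2i+2i'\equiv0\pmod p$ for some $1\le i'\leq2N$. This is impossible because $0<2i+2i'<p$. Hence $u\prec v$, and bit $i$ is set in $u$.

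So $\mathit{Bit}_i$ defines bit $i$ at all positions $j\geq1$, and it is false at position 0. All neighbours of $(d,e,0)$ have second component $d$. We can therefore take

$$B_i^*=\mathit{Bit}_i\sqcup(\mathit{Pos}_0\sqcap\Diamond\mathit{Bit}_{N+i}).$$

The recursion for $W_j^R$ does not branch, so all these concepts have polynomial length. ∎

*Proof of Theorem 4.* Let $\mathcal M'$ result from $\mathit{sim}_\Sigma(\mathcal O)$ by replacing the names outside Σ by the concepts from Lemma 5. Both ontologies entail $\top\sqsubseteq\Diamond\top$. As in the proof of Theorem 1, they are Σ-inseparable. Let

$$\mathcal M=\{\Diamond\top\sqcap C\sqsubseteq D\mid C\sqsubseteq D\in\mathcal M'\}\cup\{\neg\Diamond\top\sqsubseteq\pi\}.$$

The models of $\mathcal M$ are the disjoint unions of a model of $\mathcal M'$ and of isolated instances of $\pi$, where either part may be absent.

Let $C$ be a Σ-concept. By Lemma 2, $C\sqcap\Diamond\top$ is satisfiable with respect to $\mathcal M$ iff it is with respect to $\mathcal O$. The same holds for $C\sqcap\neg\Diamond\top$ by the choice of $\pi$. Hence $\mathcal M\equiv_\Sigma\mathcal O$. An isolation concept of length $2^{O(n)}$ is found by testing all valuations.

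For the converse, write a given 1-definer interpolant as one axiom $\top\sqsubseteq E$. Let $E'$ result from replacing the outermost restrictions in $E$ by $\bot$. Then $E'[X/\top]\sqcup E'[X/\bot]$ is an isolation concept. ∎

### A.7 Proof of Lemma 6

We use the following observation.

(∗) *The identity is the only map $z\mapsto\pm z+c$ on $\mathbb Z_{11}$ that sends $\{0,1,3\}$ into $\{0,1,3,7\}$.*

Indeed, such a map preserves cyclic distances. The distances within $\{0,1,3\}$ are 1, 2 and 3, while 7 has distance at least 4 from each of these points. So the map permutes $\{0,1,3\}$. As the three distances differ, it fixes 0 and 1, and is the identity.

*Simple paths.* In a tree, having at least two neighbours in $C$ is expressed by

$$\Diamond^{2}C=\bigsqcup_R{\geq}2\,R.C\ \sqcup\bigsqcup_{R\neq R'}(\exists R.C\sqcap\exists R'.C).$$

For fixed $\ell$, we construct a concept $\mathit{Path}(C_0,\dots,C_\ell)$ of polynomial length. In trees, it holds at $x_0$ iff there is a simple path $x_0,\dots,x_\ell$ with each $x_j$ in $C_j$. For $\ell=0$, take $C_0$.

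For adjacent $x,y$ and $1\le j\le\ell$, let $P_j(x,y)$ say that there is a simple path $x,x_j,\dots,x_\ell$ with $x_j=y$ and each $x_i$ in $C_i$. Let $\nu_j(x)$ be the number of neighbours $y$ with $P_j(x,y)$. Then $P_\ell(x,y)$ says that $y$ is in $C_\ell$. For $j<\ell$, $P_j(x,y)$ holds iff $y$ is in $C_j$ and

$$\nu_{j+1}(y)\geq2,\quad\text{or}\quad \nu_{j+1}(y)\geq1\text{ and not }P_{j+1}(y,x).$$

Here we use that a walk in a tree is a simple path iff it never turns back immediately.

By downward induction on $j$, $P_j(x,y)$ is a Boolean combination of boundedly many concept memberships of $x$ and of $y$. After a case distinction on those of $x$, the conditions $\nu_j(x)\geq1$ and $\nu_j(x)\geq2$ are expressed using $\Diamond$ and $\Diamond^2$. This sustains the induction. The required concept is the conjunction of $C_0$ and $\nu_1\geq1$.

*The root.* Let $\mathit{Path}_m(C)$ be $\mathit{Path}(C,\dots,C)$ with $m$ arguments. Let $\mathit{Small}$ say that no element within distance 5 satisfies $\mathit{Path}_7(\top)$. In the first case of Definition 4, it holds everywhere. In the second, it holds nowhere, since each element either starts a simple path with seven elements or has the whole tree within distance 5. Put

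$$\mathit{Root}=(\mathit{Small}\sqcap X)\sqcup\big(\mathit{Path}_4(X)\sqcap\neg\mathit{Path}_5(X)\big).$$

In the first case, this clearly defines the root. In the second, the connected component of $X$ at the root consists of the depths 0 to 3, and two different branches reach depth 3. So the root satisfies the second disjunct, while every other element of this component satisfies $\mathit{Path}_5(X)$. All other components of $X$ are stars or single points, and contain no simple path with four elements. Hence $\mathit{Root}$ defines the root.

*The levels.* Each depth $d\leq22$ is defined by $\mathit{Path}(\top,\dots,\top,\mathit{Root})$ with $d$ occurrences of $\top$. This defines $\mathit{Lev}_i$ up to depth 22. On the remaining elements, let $\mathit{Lev}_i$ be $\mathit{Path}(C_0,\dots,C_{20})$, where $C_j=X$ if $i-j\in\{0,1,3\}$ modulo 11, and $C_j=\top$ otherwise.

If the depth of $x_0$ is at least 23 and congruent to $i$, the path towards the root is a witness.

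Conversely, let $x_0,\dots,x_{20}$ be a witness, where $x_0$ has depth at least 23. All its elements have depth at least 3, so those in $X$ have depth congruent to 0, 1, 3 or 7. A simple path first ascends and then descends. Thus $x_0,\dots,x_{10}$ ascends or $x_{10},\dots,x_{20}$ descends. On this segment, the map from $i-j$ to the depth of $x_j$ modulo 11 is a translation or a reflection, respectively. By (∗), it is the identity. So the first segment ascends, and the depth of $x_0$ is congruent to $i$. ∎

### A.8 Proof of Theorem 5

All trees in this proof use only Σ-roles. In ALCQ, the children of an element are its successors. In ALCQI, the children of an instance of $\mathit{Lev}_i$ are its neighbours in $\mathit{Lev}_{i+1}$, and its parents are its neighbours in $\mathit{Lev}_{i-1}$. Restrictions over children are then expressed by a case distinction on $i$.

*States.* A *kind* is a pair $(R,t')$ of a Σ-role and a type in $T$. A definition $D\equiv{\geq}k\,R.\gamma$ *counts* the kinds $(R,t')$ with $t'\models\gamma$.

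A list of kinds *fits* $t$ if, for each such definition with a Σ-role, $D\in t$ iff it counts at least $k$ entries of the list. A kind is *neutral* for $t$ if no definition with $D\notin t$ counts it. Adding neutral kinds to a list that fits $t$ gives a list that fits $t$.

A state is a pair $(t,p)$, where $t\in T$ and $p$ is either empty or a kind, which describes the parent. In ALCQ, $p$ is always empty.

Fix a state $(t,p)$ and a family $F$. A child *accepts* the kind $(R,t')$ if it is an $R$-neighbour and satisfies $F_{(t',p')}$. Here $p'=(R^-,t)$ in ALCQI, and $p'$ is empty in ALCQ.

*Steps.* The concept $\mathit{Step}_{(t,p)}(F)$ says that $t|_\Sigma$ holds and that, for some list of at most $n$ kinds which together with $p$ fits $t$,

(†) the entries of the list are accepted by distinct children, and every other child accepts a neutral kind.

In a tree, (†) can be checked separately for each role $R$. Let $G_1,\dots,G_\ell$ be the members of $F$ required by the entries with role $R$. Let $G_0$ be the disjunction of those required by the neutral kinds with role $R$. For every $Y\subseteq\{1,\dots,\ell\}$, we state that

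- at least $|Y|$ of the $R$-children satisfy $\bigsqcup_{i\in Y}G_i$, and
- at most $|Y|$ of the $R$-children satisfy $\neg G_0\sqcap\neg\bigsqcup_{i\in\{1,\dots,\ell\}\setminus Y}G_i$.

Consider the bipartite graph that links each entry to the children accepting it. By Hall's theorem, the first conditions hold iff some matching covers all entries. The second hold iff some matching covers all $R$-children outside $G_0$. If two sets on opposite sides of a bipartite graph are each covered by a matching, then one matching covers both [Mendelsohn and Dulmage, 1958]. So the conditions express (†).

The conditions are monotone in $F$. There are $2^{O(n^2)}$ lists, so one application of $\mathit{Step}$ multiplies the length by $2^{O(n^2)}$.

*Codes.* Give each state $q$ a distinct word $c_q\in\{0,1\}^m$, where $m=O(n)$. Obtain $w_q$ from $1^{m+1}\,0\,c_q\,0$ by replacing each letter $b$ by the block

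$$1\,1\,0\,1\,0\,0\,0\,b\,0\,0\,0 .$$

The word $w_q$ has length $W=11(2m+3)$. Let $\mathit{Code}_q$ say that the values of $X$ spell $w_q$ on some path of $W$ elements that starts at the current element and follows the child relation. This concept has length $2^{O(n\log n)}$.

*The ontology.* Let $\mathcal M$ be the unfolding with $H=2W$. For ALCQI, we add axioms stating that

- each element satisfies exactly one $\mathit{Lev}_i$;
- each neighbour of an element is a child or a parent of it, and there is at most one parent;
- each element without a parent satisfies $F^H_{(t,p)}$ for some state with empty $p$.

Since $H=O(n)$, the length of $\mathcal M$ is $2^{O(n^3)}$, and it can be computed in exponential time. By Lemma 1 and the tree model property, it suffices to show that $\mathcal M$ and $\mathit{typ}_\Sigma(\mathcal O)$ have the same tree models up to concept names outside Σ.

*From $\mathcal M$ to $\mathit{typ}_\Sigma(\mathcal O)$.* Take a tree model of $\mathcal M$. Each element $v$ satisfies some $F_q^H$. By Lemma 4(1) and (†), we can assign states from $v$ downwards. The resulting types agree with the model on Σ, and the definitions with Σ-roles hold at all proper descendants of $v$. They also hold at $v$ if $v$ has no parent and we start with empty $p$.

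Since no element has two parents, every simple path first ascends and then descends. So if some element has no parent, all others are its descendants, and we are done. This is always the case in ALCQ.

Otherwise, there is an infinite chain $v_0,v_1,\dots$ of ancestors, and each element is a proper descendant of almost all $v_i$. Consider the type assignments obtained from the $v_i$. The tree is countable and $T$ is finite, so a subsequence of them converges pointwise. Whether a definition holds at an element depends on finitely many elements. Hence the limit is a model of $\mathit{typ}_\Sigma(\mathcal O)$.

*From $\mathit{typ}_\Sigma(\mathcal O)$ to $\mathcal M$.* Take a tree model of $\mathit{typ}_\Sigma(\mathcal O)$. In ALCQI, re-root it at the middle of a simple path with seven elements, if there is one. Let $\lambda(u)$ consist of the type of $u$ and, in ALCQI, the kind of its parent, if it has one.

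An element at depth $aW+j$, where $0\leq j<W$, is put into $X$ iff letter $j$ of $w_{\lambda(u)}$ is 1. Here $u$ is its ancestor at depth $aW$, and letters are numbered from 0. In ALCQI, we also put all elements of depth 2 into $X$. If an ALCQI tree has no simple path with seven elements, we instead put only the root into $X$.

An ALCQI tree is now well marked. By Lemma 6, the concepts $\mathit{Lev}_i$ define its actual parents and children. It remains to check the conditions of Lemma 4(2).

For (a), let $u$ have type $t$. For each definition with a Σ-role and number $k$, select $k$ of the children that it counts, or all of them if there are fewer. At most $n$ children are selected in total. Their kinds, together with that of the parent in ALCQI, fit $t$. All other children have neutral kinds. So (†) holds.

Conditions (b) and (c) are trivial if there is no simple path with seven elements. Assume that there is one.

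For (b), suppose that a descending path from an element $u$ of depth $j$ spells $w_q$. Its second block lies at depth at least 11. So $j$, $j+1$ and $j+3$ belong to $\{0,1,3,7\}$ modulo 11, and (∗) shows that 11 divides $j$.

Along any branch, the values of $X$ at the depths congruent to 7 form a prefix of a concatenation of words $1^{m+1}\,0\,c\,0$ with $|c|=m$. In such a concatenation, $1^{m+1}$ occurs only at the start of a word. Hence $W$ divides $j$, and $c_q=c_{\lambda(u)}$.

For (c), take a descending path with $2W+1$ elements. One of its first $W+1$ elements, say $u$, has a depth that is a positive multiple of $W$. From $u$ on, the path spells $w_{\lambda(u)}$.

By Lemma 4(2), the tree is a model of the unfolding, and each $u$ satisfies $F^H_{\lambda(u)}$. The additional axioms for ALCQI follow from this and Lemma 6. ∎

### A.9 Proof of Theorem 6

Without the limit of one concept name, all three statements are known:

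- There are ALC ontologies of length polynomial in $n$, and signatures, for which UIs exist but all have length at least triple exponential in $n$ [Lutz and Wolter, 2011].
- The existence of UIs in ALC is 2ExpTime-complete [Lutz and Wolter, 2011].
- Deciding conservative extensions in ALC is 2ExpTime-complete [Ghilardi et al., 2006].

We reduce the general case to that of one name. Let $s$ be a fresh role name. Write $\mathcal O^s=\mathcal O\cup\{\top\sqsubseteq\exists s.\top\}$ and $\Sigma^s=\Sigma\cup\{s\}$.

*Claim 1. If $\mathcal V$ is a UI for $\mathcal O^s$ and $\Sigma^s$, then replacing every $\exists s.C$ by $C$ turns it into a UI $\mathcal U$ for $\mathcal O$ and Σ.*

If $s$ is interpreted as the identity relation, then $\mathcal U$ is equivalent to $\mathcal V$, and $\mathcal O$ to $\mathcal O^s$. So $\mathcal O\models\mathcal U$, and every model of $\mathcal U$ satisfies all Σ-axioms entailed by $\mathcal O$.

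*Claim 2. If $\mathcal U$ is a UI for $\mathcal O$ and Σ, then $\mathcal U^s$ is a UI for $\mathcal O^s$ and $\Sigma^s$.*

Clearly $\mathcal O^s\models\mathcal U^s$. Let $\mathcal I$ be a tree model of $\mathcal U^s$. Using Section 5.2, define the Σ-concepts $G_t^0=\top$ and $G_t^{j+1}=\mathit{Step}_t(G^j)$. They decrease with $j$. For every $j$, the axiom $\top\sqsubseteq\bigsqcup_tG_t^j$ is entailed by $\mathcal O$, and hence by $\mathcal U$.

As $T$ is finite, the sets $G_t=\bigcap_j(G_t^j)^{\mathcal I}$ cover the domain. As $\mathcal I$ is finitely branching, they satisfy $G_t\subseteq\mathit{Step}_t(G)^{\mathcal I}$.

Take the model from Lemma 7, and draw an $s$-edge between two elements whenever there is one between their images. Then attach trees as in the proof of Lemma 1, and give each new element an $s$-loop. The result is a model of $\mathcal O^s$ that realizes every $\Sigma^s$-concept realized in $\mathcal I$. This proves Claim 2.

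By Theorem 1, we can compute in polynomial time an ontology $\mathcal M$ over $\Sigma^s\cup\{X\}$ with $\mathcal M\equiv_{\Sigma^s}\mathcal O^s$. The results of forgetting $X$ from $\mathcal M$ are exactly the UIs for $\mathcal O^s$ and $\Sigma^s$. By the claims, such a UI exists iff one exists for $\mathcal O$ and Σ, and it is at least as long as the shortest of the latter. This proves Parts 1 and 2.

For Part 3, let $\mathcal O_1\subseteq\mathcal O$ and $\Sigma=\mathit{sig}(\mathcal O_1)$. Then $\mathcal O$ is a conservative extension of $\mathcal O_1$ iff $\mathcal O_1$ is a UI for $\mathcal O$ and Σ. By the claims, this holds iff $\mathcal O_1^s\equiv_{\Sigma^s}\mathcal M$. Since $\mathcal M\models\mathcal O_1^s$, this in turn holds iff $\mathcal O_1^s\cup\mathcal M$ is a conservative extension of $\mathcal O_1^s$. The only new symbol is $X$. ∎

### A.10 Proofs of Propositions 1 and 2

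*Proof of Proposition 1.* Suppose that $\mathcal E_k\models\mathcal M$, that $B_i$ does not occur in $\mathcal M$, and that $\mathcal M$ has role depth $d$. Take an infinite $r$-chain $e_0,e_1,\dots$ in which $A_i$ holds at $e_0$, $P_i$ holds at $e_0,\dots,e_d$, and all other names are empty.

The chain without $e_0$ is a model of $\mathcal E_k$. Up to depth $d$ and apart from $B_i$, the whole chain agrees with the model of $\mathcal E_k$ obtained by making $P_i$ and $B_i$ true everywhere. So the chain is a model of $\mathcal M$. It violates $A_i\sqsubseteq(\exists r.)^{d+1}P_i$, which $\mathcal E_k$ entails. Hence $\mathcal M$ is not a general module. ∎

*Proof of Proposition 2.* Let $\mathcal O=\{r'\sqsubseteq r,\ r'\sqsubseteq s,\ A\sqsubseteq\exists r'.\top\}$ and $\Sigma=\{A,r,s\}$. Put

$$C_j=(\exists r.)^j\top\sqcap(\forall r.)^{j+1}\bot,\qquad E_{ij}=A\sqcap\forall r.C_i\sqcap\forall s.C_j .$$

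Then $E_{ij}$ is satisfiable with respect to $\mathcal O$ iff $i=j$.

Suppose that $\mathcal M$ is a $k$-definer interpolant. It contains neither $r\sqsubseteq s$ nor $s\sqsubseteq r$, since $\mathcal O$ entails no inclusion between $\exists r.\top$ and $\exists s.\top$. So we may regard $\mathcal M$ as an ALC ontology.

For each $j$, take a tree model of $\mathcal M$ with $E_{jj}$ at the root. For some $i\neq j$, the two roots satisfy the same subconcepts of $\mathcal M$. Replace the $s$-subtrees of the first root by those of the second. The result is a model of $\mathcal M$ whose root satisfies $E_{ij}$, a contradiction. ∎
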